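# Resilient Secondary Synchronization of AC Microgrids Under Exponentially Unbounded FDI Attacks: Counterexamples and Corrected Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract—** Rajabinezhad, Shams, Khan, Beg and Zuo (arXiv:2501.00480) state that their adaptive secondary controller makes the containment error uniformly ultimately bounded (UUB) under every false data injection (FDI) attack with an exponential envelope. We show that this is false for the closed-loop model they analyze: one smooth attack makes the error unbounded for all positive gains. We then prove three corrected statements for that model on directed graphs. After one time-dependent term is added to the controller, the whole original conclusion holds under the original assumptions, with a proof of a few lines. For the unchanged controller, a short argument bounds the time average of the error. If the relative growth rate of the attack is also limited, the unchanged controller has an explicit pointwise ultimate bound, although its settling time need not be uniform in the initial time.

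**Index Terms—** AC microgrids, containment control, unbounded FDI attacks, ultimate boundedness, directed graphs.

## I. Introduction

Distributed secondary control restores the frequency and voltage of an islanded microgrid using data exchanged between neighboring inverters. An attacker who corrupts the control inputs can defeat it. Defenses against unbounded injections were developed in [2], and against polynomially growing ones in [3]. Ref. [1] treats attacks of size at most $\gamma\exp(\rho t)$ with a compensation gain that is the exponential of an adaptive parameter. Its main theorem asserts that the error is UUB, and that the adaptation gain $\beta$ can make the ultimate bound arbitrarily small. Ref. [4] uses a similar gain for nonlinear systems, and its proof imposes the requirement that the gain eventually dominate the envelope. Ref. [5] gives a nonsmooth Lyapunov analysis of adaptive containment on directed graphs, with bounded exogenous injections.

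This paper began as a search for a simpler proof of the main theorem of [1]. **That theorem is false as stated, so we cannot prove it at full strength.** The adaptive gain grows only in response to error, so an attacker can stay silent until the envelope is far above the gain. Our contributions are as follows.

- We disprove both assertions of the theorem (Theorem 1).
- We prove both assertions, under the original graph and attack assumptions, for a controller with one extra term in the exponent of its gain (Theorem 2). The proof is a single scalar comparison.
- For the unchanged controller, we prove an ultimate bound in time average under the original assumptions (Theorem 3). We also prove a pointwise ultimate bound under a growth-rate assumption (Theorem 4). This last proof is longer than the argument in [1].

The weighted maximum norm used throughout is a standard Lyapunov function for positive systems [6]. Gains that grow with time in order to overtake an unknown perturbation appear in [7], [8] and in funnel control [9], and Theorem 2 applies that idea. The last step of Theorem 4 is a small-gain argument in the style of [10]. We know of no earlier counterexample to, or correction of, the theorem of [1]. Our comments concern its arXiv version; we have not examined the related journal article [11].

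## II. Preliminaries on the Communication Network

There are $N$ inverters and two leaders, indexed $N+1$ and $N+2$. The weight $a_{ij}\ge0$ is positive when inverter $i$ receives data from inverter $j\neq i$, and $\mathcal L$ is the corresponding Laplacian. No symmetry is assumed. Leader $k$ acts through pinning gains $g_{ik}\ge0$, and $\mathcal G_k=\operatorname{diag}(g_{ik})$.

We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for the vector of ones. Vector inequalities are entrywise. Differential relations hold almost everywhere. The letter $C$ denotes a positive constant that may change from line to line.

## III. Cooperative Control of AC Microgrids

The droop laws are $\omega_i=\omega_{n_i}-m_{P_i}P_i$ and $v_{odi}=V_{n_i}-n_{Q_i}Q_i$. The two secondary loops have the same form, so let $x_i$ denote either setpoint, $\omega_{n_i}$ or $V_{n_i}$. It obeys $\dot x_i=u_i$. Inverter $i$ measures

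$$\xi_i=c_i\Big(\sum_j a_{ij}(x_j-x_i)+\sum_k g_{ik}(x_k-x_i)\Big),\qquad c_i>0.$$

As in the stability analysis of [1, Eq. (13)], the leader terms $x_k$ are constant and the actuators do not saturate. All our results concern this model. Put

$$H=\operatorname{diag}(c_i)(\mathcal L+\mathcal G_{N+1}+\mathcal G_{N+2}),\qquad d_i=H_{ii}.$$

**Assumption 1.** Every inverter can be reached from some leader along a directed path.

**Lemma 1.** *Under Assumption 1, $H$ is invertible, and $w=H^{-1}\mathbf 1$ satisfies $d_iw_i\ge1$ for all $i$. If a vector $v$ and a number $R$ satisfy $v\le Rw$, then*

$$(Hv)_i\ge R-d_i(w_iR-v_i).\tag{1}$$

*Proof.* Suppose that $Hv\ge0$ and that $v$ has a negative minimum at $i$. Every term of $\sum_ja_{ij}(v_i-v_j)+\sum_kg_{ik}v_i$ is nonpositive, and hence zero. So $i$ is unpinned, and its in-neighbors also attain the minimum. Following a path back to a leader gives a contradiction. Thus $Hv\ge0$ implies $v\ge0$, so $H$ is invertible and $w\ge0$.

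The off-diagonal entries of $H$ are nonpositive, so $(Hq)_i\le d_iq_i$ for $q\ge0$. Take $q=w$ and $q=Rw-v$. ∎

The containment error of [1] is $e=-H^{-1}\xi$, which differs from $x$ by a constant vector. Define

$$y=He=-\xi,\qquad V=\max_i\frac{|e_i|}{w_i},\qquad \overline w=\max_iw_i,\qquad \underline w=\min_iw_i.$$

Then $\underline wV\le\|e\|\le\|w\|V$ and $|y_i|\le2d_i\|e\|$.

## IV. Problem Formulation

Under attack, $\dot x_i=u_i+\mu_i$, where $\mu_i$ is measurable and locally bounded. The attack model of [1] is the following. Taking maxima, we use the same constants at all inverters.

**Assumption 2.** There are $\gamma,\rho>0$ such that $|\mu_i(t)|\le\gamma\exp(\rho t)$ for all $i$ and $t\ge0$.

Theorem 4 needs a stronger condition.

**Assumption 3.** There are $\gamma,\rho>0$ and $T_0\ge0$ such that, on $[T_0,\infty)$, each $\mu_i$ is locally absolutely continuous and $\frac{d}{dt}|\mu_i|\le\rho(|\mu_i|+\gamma)$.

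**Remark 1.** Assumption 3 implies Assumption 2 with the same $\rho$ and a possibly larger $\gamma$. It covers all attacks in [1, Table I], continued by their last formulas. For polynomials and for signals with bounded derivative, it holds for every $\rho>0$ with a suitable $\gamma$.

**Definition 1** ([12]). The error is *UUB with ultimate bound $b$* if there is $c>0$ such that each $a\in(0,c)$ admits a time $t_1$ for which $\|e(t_0)\|\le a$ implies $\|e(t)\|\le b$ for all $t\ge t_0+t_1$. Here $b$, $c$ and $t_1$ must not depend on $t_0\ge0$. The property is *global* if $a$ may be arbitrarily large.

**Problem 1.** Find distributed inputs that make $e$ UUB under Assumptions 1 and 2, with a bound that the adaptation gains can make arbitrarily small.

## V. Distributed Defense Strategies and Stability Analysis

Consider the strategy

$$u_i=\xi_i+\frac{K_i\xi_i}{|\xi_i|+\eta_i},\qquad \dot\varphi_i=\beta_i(|\xi_i|-\upsilon_iz_i),\qquad \dot{\hat\varphi}_i=\kappa_iz_i,\tag{2}$$

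where $z_i=\varphi_i-\hat\varphi_i$, $\beta_i,\kappa_i>0$ and $\upsilon_i\ge0$. The *original gain* of [1] and our *modified gain* are

$$K_i=\exp(\varphi_i),\tag{O}$$

$$K_i=\exp(\varphi_i+\beta_it|\xi_i|).\tag{M}$$

Neither uses $\gamma$, $\rho$ or global graph data. We read the term $\lambda_{fi}$ in the voltage law of [1] as a misprint for $\lambda_{vi}$, so every result below applies to both loops.

Each $\eta_i$ is positive, $C^1$ and nonincreasing, and tends to zero. This includes $\exp(-\alpha t)$ and $\exp(-\alpha t^2)$. The controller starts at time $t_0$ from fixed values $\varphi_i^0$ and $\hat\varphi_i^0$, with $\varphi_i^0\ge\hat\varphi_i^0$ as in [1, Appendix A].

The closed loop is

$$\dot e_i=\mu_i-y_i-\frac{K_iy_i}{|y_i|+\eta_i}.\tag{3}$$

Since $\dot z_i=\beta_i|y_i|-(\beta_i\upsilon_i+\kappa_i)z_i$, we have

$$z_i\ge0,\qquad \varphi_i\ge\hat\varphi_i\ge\hat\varphi_i^0,\qquad \dot\varphi_i\le\beta_i|y_i|,\qquad \dot z_i\le\beta_i|y_i|-\kappa_iz_i.\tag{4}$$

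Set $\sigma_i=1/\beta_i+\upsilon_i/\kappa_i$ and $\delta_i=\rho\sigma_i$. Directly from (2),

$$|y_i|=\frac{d}{dt}\Big(\frac{\varphi_i}{\beta_i}+\frac{\upsilon_i}{\kappa_i}\hat\varphi_i\Big)=\frac{d}{dt}\Big(\sigma_i\varphi_i-\frac{\upsilon_i}{\kappa_i}z_i\Big),\quad\text{so}\quad\int_{t_0}^t|y_i|\le\sigma_i\varphi_i(t)+C.\tag{5}$$

Call an index $i$ *extremal* at time $t$ if $|e_i(t)|=w_iV(t)$.

**Lemma 2.** *Let Assumption 1 hold, and use either gain. For almost every $t$ and every extremal $i$,*

$$|y_i|\ge V,\qquad w_i\dot V\le|\mu_i|-V-\frac{K_iV}{V+\eta_i}.\tag{6}$$

*Proof.* The system is invariant under $(e,\mu)\mapsto(-e,-\mu)$, so assume $e_i=w_iV$. Then (1) with $R=V$ gives $y_i\ge V$. The nonnegative function $w_iV-e_i$ vanishes at $t$, so $w_i\dot V=\dot e_i$ whenever both derivatives exist. Now use (3). ∎

The vector field is locally Lipschitz in the state. By (6) and (4), the state is bounded on bounded time intervals. Solutions are therefore unique and exist for all $t\ge t_0$.

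Theorems 1 and 2 of [1] assert that (2) with (O) solves Problem 1. It does not.

**Theorem 1** (Failure of the original statement). *Let Assumption 1 hold, use (O), and let $\gamma,\rho>0$.*

*(a) There is a smooth attack satisfying Assumption 2 for which $e$ is unbounded, for all gains and initial states allowed above.*

*(b) If $\mu_1=\gamma\exp(\rho t)$, then $\limsup_{t\to\infty}\|e\|\ge\delta_1/(2d_1)\ge\rho\upsilon_1/(2\kappa_1d_1)$. So if $\upsilon_1>0$, the gains $\beta_i$ alone cannot make the ultimate bound arbitrarily small.*

*(c) If $N=1$, $H=1$, $\upsilon_1>0$ and $\mu_1=\gamma\exp(\rho t)$, then no ultimate bound is reached within a time independent of $t_0$, even from $e(t_0)=0$.*

*Proof.* See Section VI. ∎

**Remark 2.** The argument in [1] needs $\varphi_i\ge\ln|\mu_i|$. Its Eqs. (17) and (22) compare the derivatives of the two sides instead, and only while $|\xi_i|$ is large. This does not compare their values, and Assumption 2 does not bound the derivative of $\ln|\mu_i|$. The step after its Eq. (21) also assumes the boundedness of $\xi_i$ that is to be proved.

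**Theorem 2** (Modified gain, full conclusion). *Under Assumptions 1 and 2, strategy (2) with (M) solves Problem 1. For every $r>\rho/\min_i\beta_i$, the error is globally UUB with ultimate bound $\|w\|r$.*

*Proof.* See Appendix A. ∎

**Theorem 3** (Original gain, time average). *Under Assumptions 1 and 2, every solution of (2)–(3) with (O) satisfies*

$$\limsup_{t\to\infty}\frac1t\int_{t_0}^tV\le\Big(1+\frac{\overline w}{\underline w}\Big)\sum_i\delta_i.$$

*Proof.* See Appendix B. ∎

**Theorem 4** (Original gain, limited growth rate). *Under Assumptions 1 and 3, every solution of (2)–(3) with (O) satisfies*

$$\limsup_{t\to\infty}V(t)\le256\max_id_iw_i\delta_i.$$

*In particular, $e(t)\to0$ if each attack is a polynomial or has bounded derivative.*

*Proof.* See Appendix C. ∎

**Remark 3.** Theorem 4 departs from the statement in [1] in three ways. It restricts the attack, it needs $\upsilon_i/\kappa_i$ to be small as well as $1/\beta_i$ for a small bound, and it gives no uniform settling time. Parts (a), (b) and (c) of Theorem 1 show, respectively, that none of these departures can simply be dropped. The constant 256 is not optimized.

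## VI. Case Studies

The following three analytical cases prove Theorem 1. By (3), on any interval of length one,

$$\int_s^{s+1}K_1\ge\int_s^{s+1}(\mu_1-|y_1|)-e_1(s+1)+e_1(s).\tag{7}$$

### A. Intermittent Attack

Choose a smooth $\chi:[0,\infty)\to[0,1]$ that vanishes outside the bursts $[4n^2,4n^2+3]$, $n\ge1$, and equals 1 on the middle third of each burst. Let $\mu_1=\gamma\exp(\rho t)\chi(t)$, and let all other attacks be zero.

Suppose that $e$ is bounded. Each burst contributes at most $C$ to $\int|y_1|$. So does each gap between bursts, because there (6) gives $\dot V\le-V/\overline w$. By (4), $\varphi_1\le Cn$ during burst $n$. On the middle third of that burst, (7) gives

$$\exp(Cn)\ge\gamma\exp(4\rho n^2)-C.$$

This is false for large $n$, which proves (a).

### B. Persistent Exponential Attack

We may assume that $e$ is bounded. Then $z_1$ and $\dot\varphi_1$ are bounded, so (7) gives $\varphi_1(t)\ge\rho t-C$. The identity in (5) yields $\int_{t_0}^t|y_1|\ge\delta_1t-C$. Since $|y_1|\le2d_1\|e\|$, part (b) follows.

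### C. Late Start of the Controller

Drop the index. Here $y=e$ and $e(t_0)=0$. We let $t_0\to\infty$, and all constants are independent of $t_0$.

Put $J=(y^2/2+K/\beta)/\mu$. From $y^2/(|y|+\eta)\ge|y|-\eta$ and $\dot K\le\beta K|y|$, we get

$$\dot J\le|y|+(\beta\eta-\rho)J\le|y|$$

for large $t_0$. By (5), $\exp(\varphi-\rho t)\le C(1+|\varphi|)$. Hence $\varphi\le\rho t_0+o(t_0)$ on any interval of fixed length starting at $t_0$.

Suppose that $|y|\le b$ from time $s=t_0+t_1$ onward, with $b$ and $t_1$ fixed. The equation $\dot{\hat\varphi}=\kappa(\varphi-\hat\varphi)$ and (4) give

$$\varphi(s),\ z(s)\le\rho t_0+o(t_0),\qquad \hat\varphi(s)\le\big(1-\exp(-\kappa t_1)\big)\rho t_0+o(t_0).$$

By (7), some $t\in[s+t_1+1,s+t_1+2]$ has $\varphi(t)\ge\rho t_0-C$. By (4), $z(t)\le\exp(-\kappa(t_1+1))\rho t_0+o(t_0)$. Therefore $\varphi(t)-\varphi(s)\ge-o(t_0)$, and

$$\hat\varphi(t)-\hat\varphi(s)\ge\exp(-\kappa t_1)\big(1-\exp(-\kappa)\big)\rho t_0-o(t_0).$$

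As $\upsilon>0$, (5) gives $\int_s^t|y|\to\infty$. But this integral is at most $b(t_1+2)$. This proves (c).

## VII. Conclusion

An exponential envelope on the attack does not make the error bounded under the adaptive law of [1]. That law does bound the time average of the error, and it gives a pointwise ultimate bound when the relative growth rate of the attack is limited. Both bounds scale with $\rho(1/\beta_i+\upsilon_i/\kappa_i)$. Adding $\beta_it|\xi_i|$ to the exponent of the gain restores the whole statement of [1], at the price of feedback that becomes steeper with time. Saturation, measurement noise and moving leader terms are outside the model treated here.

## Appendix A: Proof of Theorem 2

Since $\beta_ir>\rho$, there is $T\ge0$, independent of $t_0$ and $e(t_0)$, such that

$$\frac{r}{r+\eta_i(0)}\exp(\hat\varphi_i^0+\beta_irt)\ge\gamma\exp(\rho t)\qquad\text{for all }i\text{ and }t\ge T.$$

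If $t\ge T$ and $V\ge r$, an extremal index has $|\xi_i|\ge r$. The last term of (6) then outweighs $|\mu_i|$, so $\dot V\le-V/\overline w$. Before time $T$, (6) lets $V$ increase by at most $A=T\gamma\exp(\rho T)/\underline w$. Consequently $\|e(t_0)\|\le a$ implies

$$V(t)\le\max\Big\{r,\ \Big(\frac a{\underline w}+A\Big)\exp\Big(-\frac{t-t_0-T}{\overline w}\Big)\Big\}\qquad(t\ge t_0+T).$$

The right side equals $r$ once $t-t_0$ exceeds a time independent of $t_0$. Finally, $\|e\|\le\|w\|V$. ∎

## Appendix B: Proof of Theorem 3

Let $M=\gamma\exp(\rho t)$ and $E=V^2/(2M)$, so that $\dot E\le V\dot V/M$. Put

$$D=\sum_i\eta_i+\sum_{i:\,K_i\le4M}|y_i|,$$

and let $i$ be extremal. If $V\ge\eta_i$ and $K_i>4M$, then (6) gives $w_i\dot V\le-M$, so $\overline w\dot E\le-V$. Otherwise $V\le D$, and (6) gives $\dot E\le V/\underline w$. In both cases,

$$V+\overline w\dot E\le(1+\overline w/\underline w)D.\tag{8}$$

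For each $i$, let $s$ be the last time in $[t_0,t]$ at which $K_i\le4M$, if there is one. By (5), the term $|y_i|$ contributes to $\int_{t_0}^tD$ at most

$$\int_{t_0}^s|y_i|\le\sigma_i\ln(4M(s))+C\le\delta_it+C.$$

Since $\eta_i\to0$, we obtain $\int_{t_0}^tD\le t\sum_i\delta_i+o(t)$. Integrate (8) and use $E\ge0$. ∎

## Appendix C: Proof of Theorem 4

We show that each inverter improves any sufficiently large bound on the network error by a fixed factor.

**Lemma 3.** *In the setting of Theorem 4, fix a solution, an index $i$, a time $S\ge\max\{t_0,T_0\}$ and a number $R_0>256d_iw_i\delta_i$. The following holds for all sufficiently large $T$. If $R\ge R_0$, $T<t^*\le\infty$ and $V\le R$ on $[S,t^*)$, then*

$$|e_i(t)|\le w_iR-\frac{R}{8d_i}\tag{9}$$

*(i) for all large $t$, provided $t^*=\infty$;*

*(ii) for all $t\in[T,t^*)$, provided $R\ge2\max\{|\mu_i(T)|,V(T)\}$.*

*Proof.* Drop the index $i$, so that $e$, $y$ and $w$ are now scalars. By symmetry it suffices to bound $e$ from above. Constants $C$ do not depend on $R$, $T$, $t^*$ or $t$. The symbol $o(1)$ denotes a quantity that tends to zero as $T\to\infty$, uniformly in $R$, $t^*$ and $t$.

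Put $r=R/4$ and $e^*=wR-R/(4d)$, so that $e^*\ge3wR/4$. By (1),

$$e\ge e^*\quad\Longrightarrow\quad y\ge3r.\tag{10}$$

By (2) and (4), $|y|$, $z$ and $|\dot\varphi|$ are at most $CR$ on $[S,t^*)$.

Let $m=|\mu|+\gamma$, so that $\dot m\le\rho m$. For $0<\tau\le1$ and $S+1\le t<t^*$, we claim that

$$\tau\exp(-\rho\tau)\,m(t)\le CR+\int_{t-\tau}^tK.\tag{11}$$

If $\mu$ vanishes somewhere in $[t-\tau,t]$, the left side is at most $\gamma\le CR$. Otherwise it is at most $\int_{t-\tau}^t m=\gamma\tau+|\int_{t-\tau}^t\mu|$, and integrating (3) gives (11).

*Step 1: The case $\int_{t_0}^\infty|y|<\infty$.* Here $K$ is bounded, by (4). So (11) with $\tau=1$ gives $m\le CR$, and hence $|\dot e|\le CR$, on $[S+1,t^*)$. Suppose that $e(t)>e^*+R/(8d)$ for some $t\in[T,t^*)$. Then $e\ge e^*$ on $[t-\tau_0,t]$ for a constant $\tau_0\in(0,1]$. By (10), $\int_{T-1}^\infty|y|\ge3\tau_0R_0/4$, which is false for large $T$. This proves the lemma in this case.

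From now on $\int_{t_0}^\infty|y|=\infty$, so $K(t)\to\infty$ by (5).

*Step 2: The gain keeps up with the attack.* Take $\tau=K(t)^{-1/2}$ in (11). On the window, $K\le K(t)\exp(CR\tau)$. Hence

$$\frac{m(t)}{K(t)}\le\exp(\rho\tau)\big(CR\tau+\exp(CR\tau)\big)\le\exp\big((\rho+2CR)\tau\big).$$

Thus $\ln m-\varphi\le o(1)R$ on $[T/2,t^*)$. The function $\psi=\ln m-\hat\varphi=(\ln m-\varphi)+z$ satisfies $\psi(T/2)\le CR$ and

$$\dot\psi\le\rho-\kappa z\le\rho-\kappa\psi+o(1)R.$$

Integrating from $T/2$, we obtain on $[T,t^*)$

$$\ln m-\varphi\le o(1)R,\qquad \ln m-\hat\varphi\le\rho/\kappa+o(1)R.\tag{12}$$

*Step 3: A potential for the uncompensated attack.* For $u\ge0$, let

$$G_u=\frac{Ku}{u+\eta},\qquad f(u)=\mu-u-G_u.$$

The function $f$ is convex, with slope at most $-1$. By (3), $\dot e\ge f(|y|)$, with equality when $y\ge0$. Define

$$F=f(r),\qquad \ell=\ln\max\Big\{1,\frac{\mu-2r}{G_{2r}}\Big\},\qquad \Pi=F\ell.$$

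We have $\ell>0$ exactly when $f(2r)>0$, and then $F>r$. So $\Pi$ is nonnegative, and it is locally absolutely continuous. We claim that on $[T,t^*)$, wherever $\Pi>0$,

$$\dot e\ge F\Big(1-\frac{|y|}r\Big),\qquad \frac{\dot\Pi}\beta\le F\Big(\frac p2-|y|\Big),\qquad\text{where } p=\frac R{64dw}\le r.\tag{13}$$

For the first inequality, note that $f\ge F$ on $[0,r]$ and $f\ge0$ on $[r,2r]$. For $u\ge2r$, convexity gives $f(u)\ge F(2-u/r)$.

For the second, observe that $m>\mu-2r>G_{2r}$ and $\ln G_{2r}=\varphi-o(1)$. Together with (12), this gives

$$\ell\le o(1)R,\qquad z\le\frac\rho\kappa+o(1)R,\qquad \frac m{\mu-2r}\le1+\frac{2r+\gamma}{G_{2r}}\le1+o(1)R.$$

Moreover,

$$G_r\ell\le G_{2r}(\exp(\ell)-1)=f(2r)\le F,\qquad m=F+r+\gamma+G_r\le CF+G_r,$$

so $m\ell\le F(1+o(1)R)$. Since $\eta$ is nonincreasing, $\dot G_u\ge\dot\varphi G_u$. Since $\mu>0$, we have $\dot\mu\le\rho m$. Therefore

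$$\begin{aligned}
\dot\Pi&\le\rho\Big(m\ell+\frac{Fm}{\mu-2r}\Big)-(F+G_r\ell)\,\beta(|y|-\upsilon z)\\
&\le F\big(2\rho+o(1)R-\beta|y|+2\beta\upsilon z\big)\\
&\le\beta F\big(2\delta+o(1)R-|y|\big).
\end{aligned}$$

As $2\delta/R\le2\delta/R_0<1/(128dw)$, this proves (13) for large $T$.

*Step 4: A Lyapunov function.* Let

$$W=\frac\Pi\beta+\max\{p(e^*-e),\ r(e-e^*)\}.$$

Both summands are nonnegative, so each has derivative zero almost everywhere on its zero set. We check that $\dot W\le-pr/2$ wherever $W>2pwR$.

- If $\Pi>0$ and $e<e^*$, then (13) gives $\dot W\le-pF/2-F|y|(1-p/r)\le-pr/2$.
- If $\Pi>0$ and $e\ge e^*$, then $y\ge3r$ by (10), so $\dot e\le F$. Hence $\dot W\le F(p/2-3r+r)\le-r^2$.
- If $\Pi=0$, then $W>2pwR$ forces $e>e^*$, because $e^*-e\le2wR$. So $\dot e\le f(3r)\le f(2r)-r\le-r$, and $\dot W\le-r^2$.

Thus the inequality $W\le2pwR$ persists once it holds, and it holds eventually if $t^*=\infty$. Under the hypothesis of (ii), it holds at $T$, because $\Pi(T)=0$ and $e(T)\le e^*$. Whenever it holds, $e-e^*\le2pwR/r=R/(8d)$, which is the upper bound in (9). ∎

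*Proof of Theorem 4.* Put $B=256\max_id_iw_i\delta_i$ and $\theta=\max_i\big(1-1/(8d_iw_i)\big)<1$.

Take $S=\max\{t_0,T_0\}$, $R_0=B+1$, and a time $T$ for which Lemma 3 applies to every $i$. Choose $R$ larger than $R_0$, $2\max_{[S,T]}V$ and $2\max_i|\mu_i(T)|$. If $V$ first reached $R$ after $S$ at a finite time $t^*$, then $t^*>T$, and (ii) would give $V\le\theta R$ on $[T,t^*)$. This contradicts continuity. So $L=\limsup_{t\to\infty}V$ is finite.

Suppose that $L>B$. Choose $R=R_0\in(L,L/\theta)$ and a new $S$ after which $V\le R$. Then (i) gives $L\le\theta R<L$, a contradiction. Hence $L\le B$.

The bound $B$ is proportional to $\rho$ and does not involve $\gamma$. The last assertion of the theorem therefore follows from Remark 1 by letting $\rho\to0$. ∎
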